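\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Agd}{\mathsf{A}_{\gamma\delta}}

\begin{document}

\title{A parameter-robust multilevel preconditioner for the augmented block of fictitious domain problems on Cartesian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a multilevel preconditioner for the doubly augmented velocity block of the Stokes fictitious domain problem, discretized by $\mathcal Q_2$-$\mathcal Q_1$ elements on a uniform Cartesian grid in dimension $d=2,3$. The condition number is bounded by a constant that depends only on $d$. It is independent of the mesh size $h$, of both augmentation parameters, of the multiplier space and of the immersed boundary, which may be an arbitrary set. No inf-sup or mesh ratio condition enters this bound. The method combines patch corrections on spline spaces with one exact solve on a space graded towards the immersed and outer boundaries. If these boundaries satisfy a covering condition of codimension one and the interface term is local, setup and application both cost $\mathcal O(h^{-d})$ operations. For sufficiently large parameters and in exact arithmetic, the resulting augmented Lagrangian iteration converges with factor $1/2$ for every consistent system, whether or not the discretization is stable. The bounds for the block extend to the Poisson problem and to coercive symmetric discretizations that are modified near the interface.

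\medskip\noindent
\textbf{Keywords:} Preconditioning; Augmented Lagrangian; Fictitious domain method; Multilevel methods; Nested dissection.
\end{abstract}

\section{Introduction}

Fictitious domain methods impose a condition on an immersed boundary $\Gamma$ through a Lagrange multiplier, so that the background mesh need not follow $\Gamma$~\cite{GG}. For the Stokes problem they lead to the double saddle point system
\begin{equation}\label{eq:system}
\begin{bmatrix}\mathsf A&\mathsf B^T&\mathsf C^T\\ \mathsf B&0&0\\ \mathsf C&0&0\end{bmatrix}
\begin{bmatrix}\mathsf u\\ \mathsf p\\ \lambda\end{bmatrix}=
\begin{bmatrix}\mathsf f\\ 0\\ \mathsf g\end{bmatrix},
\end{equation}
where $\mathsf B$ is the discrete divergence and $\mathsf C$ couples the two meshes. Benzi, Feder, Heltai and Mugnaioni~\cite{BFHM} proposed an augmented Lagrangian (AL) preconditioner for~\eqref{eq:system}. It needs no approximation of the Schur complement, and moves the work to the block
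\begin{equation}\label{eq:block}
\Agd=\mathsf A+\gamma\,\mathsf B^T\mathsf Q^{-1}\mathsf B+\delta\,\mathsf C^T\mathsf W^{-1}\mathsf C ,
\end{equation}
with symmetric positive definite (SPD) weights $\mathsf Q,\mathsf W$. Large parameters $\gamma,\delta$ make the outer iteration fast and this block nearly singular. In the experiments of~\cite{BFHM} the inner iteration counts for the Stokes problem grow under refinement, and a solver robust in $h$, $\gamma$ and $\delta$ is left as an open problem. The outer preconditioner has since been extended in several directions~\cite{BFHM2,BFHM3}, but Feder~\cite{Feder} reports that optimal multilevel methods for such blocks are still missing.

The usual route to robustness is a subspace correction method that splits the kernel of the penalty into local pieces~\cite{Schoberl,LWXZ}. It underlies the AL solvers of~\cite{BO,FMW}, which have one penalty and discontinuous pressures. With two penalties, $\ker\mathsf B$, $\ker\mathsf C$ and their intersection must all be split, as shown for a fixed mesh in~\cite{Bhatt}. Here these kernels depend on how $\Gamma$ cuts the mesh, and they need not have a local basis (Remark~\ref{rem:global}).

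For unfitted methods, uniform preconditioners are known for stabilized discretizations of scalar problems~\cite{GR}. A multigrid method with a separate correction on the interface unknowns was proposed in~\cite{LGR}. For the implicit immersed boundary method, robustness of patch smoothers has been observed numerically~\cite{GrG}. To our knowledge, no bound uniform in $h$, $\gamma$ and $\delta$ is available for~\eqref{eq:block}, even for one smooth interface.

We prove such a bound for $\mathcal Q_2$-$\mathcal Q_1$ elements on Cartesian grids. The constant depends only on the dimension, and the last term in~\eqref{eq:block} can be any semidefinite form supported on any set of cells (Theorem~\ref{thm:main}). When the boundaries have codimension at least one, in the sense of a covering condition, and that form is local, the cost is $\mathcal O(h^{-d})$ (Theorem~\ref{thm:cost}). Since $\gamma$ and $\delta$ can then be increased at no cost in exact arithmetic, the rate of the outer iteration no longer depends on any inf-sup constant (Theorem~\ref{thm:outer}).

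The construction never examines $\ker\mathsf C$. We decompose a velocity into local pieces on all scales, stably in the $L^2$, $H^1$ and discrete divergence norms at once. Pieces that avoid the cut cells do not see the interface term. All the other pieces add up to a function in one space, graded towards the boundaries, on which we solve exactly. This space has dimension $\mathcal O(h^{1-d})$, and its matrix can be factorized in $\mathcal O(h^{-3(d-1)/2})$ operations, which is linear in the volume up to and including $d=3$.

Several ingredients have earlier sources. The additive framework is that of~\cite{Xu}. The spline velocities are those of~\cite{BdFS}, and our commuting operators are modeled on Lemari\'e-Rieusset's divergence-free wavelets~\cite{LR}. Coarse functions that meet an unresolved boundary are discarded in~\cite{KY}, and coarse grids are refined near coefficient jumps in~\cite{SVZ}. Solving directly on an interface goes back to capacitance matrix methods~\cite{BDGG}. Nested dissection is due to George~\cite{George}, and its reduced cost on grids refined towards a face was studied in~\cite{PPC}.

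The paper is organized as follows. Section~\ref{sec:setting} defines the preconditioner. Section~\ref{sec:spectral} bounds its spectrum and Section~\ref{sec:cost} its cost. Section~\ref{sec:outer} treats the outer iteration, Section~\ref{sec:other} other problems, and Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\section{Stokes fictitious domain problem and notation}\label{sec:setting}

Let $d\in\{2,3\}$, $h_j=2^{-j}$ and $h=h_J$ with $J\ge1$. A \emph{cell of level $j$} is a closed cube of the grid $h_j\Z^d$. Distances are taken in the maximum norm. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $\e_k$ for the unit vectors, and sans serif letters for matrices and coefficient vectors. The constants hidden in $\lesssim$ depend only on $d$ unless stated otherwise.

\subsection{Finite element discretization and mesh assumptions}

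The background domain $\Omega\subset(0,1)^d$ is the interior of a union of cells of level $J$. Let $\widehat V_h$ be the space of continuous, compactly supported vector fields on $\R^d$ that are $\mathcal Q_2$ on each cell of level $J$. The velocity space $V_h$ consists of those that vanish outside $\Omega$. Let $N_i$, $i\in\Z^d$, be the multilinear hat function of the node $ih$. The $N_i$ with $ih\in\overline\Omega$ span the pressure space. We set
\[
(\dv_h v)(i)\coloneqq h^{-d}(\dv v,N_i),\qquad i\in\Z^d .
\]
For $\nu>0$, $\sigma\ge0$, $\gamma\ge0$ and an open set $O$, define on $\widehat V_h$ the quadratic form
\begin{equation}\label{eq:bulk}
b_O(v)\coloneqq\nu\|\nabla v\|_O^2+\sigma\|v\|_O^2+\gamma h^d\sum_{\supp N_i\subset O}(\dv_hv)(i)^2,\qquad b\coloneqq b_{\R^d}.
\end{equation}
The first two terms define $\mathsf A$; the mass term allows for time stepping. On $V_h$, the matrix of $b$ is $\mathsf A+\gamma\mathsf B^T\mathsf Q^{-1}\mathsf B$ with $\mathsf Q=h^d\mathsf I$, and we fix this $\mathsf Q$. The pressure mass matrix has spectrum in $[6^{-d}h^d,h^d]$, so using it instead gives a spectrally equivalent block.

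Let $\Sigma$ be any union of cells of level $J$, for instance those that meet $\Gamma$. We consider
\begin{equation}\label{eq:a}
a\coloneqq b+a_\Gamma ,
\end{equation}
where $a_\Gamma$ is any positive semidefinite quadratic form on $V_h$ such that $a_\Gamma(v)=0$ whenever $v$ vanishes on $\Sigma$. The block~\eqref{eq:block} is the case $a_\Gamma(v)=\delta\,\mathsf v^T\mathsf C^T\mathsf W^{-1}\mathsf C\mathsf v$. It is covered for every multiplier space, quadrature rule and SPD matrix $\mathsf W$, and $\mathsf C$ may be rank deficient. We write $\Agd$ for the matrix of $a$ in all cases, and put
\[
Z\coloneqq\Sigma\cup(\R^d\setminus\Omega).
\]

\subsection{Multilevel preconditioner}

A \emph{vector B-spline of level $j$} is a field $\theta\e_k$, where $\theta$ is a tensor product B-spline with knots $h_j\Z$, quadratic in $x_k$ and linear in the other variables. Its support has diameter $3h_j$. Let $U_j$ be the span of these fields. Then
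\[
U_0\subset U_1\subset\dots\subset U_J\subset\widehat V_h ,
\]
and the divergence of a field in $U_j$ is continuous and piecewise $\mathcal Q_1$.

A \emph{patch of level $j$}, $1\le j\le J$, is a cube $\omega$ made of $4^d$ cells of level $j$. Its space is
\[
X_\omega\coloneqq
\begin{cases}
\{u\in U_j:\ \supp u\subset\omega,\ \int u=0\},& j<J,\\
\{u\in\widehat V_h:\ \supp u\subset\omega\},& j=J .
\end{cases}
\]
The patch is \emph{free} if its interior does not meet $Z$. In that case $X_\omega\subset V_h$, and $a_\Gamma$ vanishes on $X_\omega$.

Let $m=8$. The \emph{graded space} $X_0\subset V_h$ is spanned by two kinds of \emph{generators}:
\begin{itemize}
\item the vector B-splines $\varphi$ of each level $j<J$ with $h_j\le\dist(\supp\varphi,Z)\le mh_j$;
\item the nodal basis functions of $V_h$ whose node is within distance $mh$ of $Z$.
\end{itemize}
The preconditioner $\mathsf K$, an approximation of $\Agd^{-1}$, maps a residual to the sum of its Galerkin corrections for $a$ in $X_0$ and in the spaces $X_\omega$ of all free patches. By the standard identity for additive methods~\cite{Xu},
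\begin{equation}\label{eq:identity}
\mathsf v^T\mathsf K^{-1}\mathsf v=\min\Big\{a(w)+\sum_{\omega\text{ free}}b(u_\omega):\ v=w+\sum_{\omega\text{ free}}u_\omega,\ w\in X_0,\ u_\omega\in X_\omega\Big\}.
\end{equation}
All patches of one level have the same local matrix. If $\Gamma$ moves, only the list of free patches and the problem on $X_0$ change.

\section{Spectral analysis}\label{sec:spectral}

\begin{theorem}\label{thm:main}
There are constants $c_0,C_0>0$, depending only on $d$, such that
\[
\operatorname{Spec}(\mathsf K\Agd)\subset[c_0,C_0]
\]
for all $h$, $\Omega$, $\Sigma$, $\nu$, $\sigma$, $\gamma$ and $a_\Gamma$ as in Section~\ref{sec:setting}.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Preliminary results}

The first lemma is a standard almost orthogonality estimate. Its proof is in Appendix~\ref{app:orth}.

\begin{lemma}\label{lem:orth}
Let $(g_\alpha)$ be a finite family of functions with mean zero. Suppose that each $g_\alpha$ has a level $j$, is $\mathcal Q_2$ on every cell of that level, and is supported in a cube of side $\rho h_j$. Suppose also that each point lies in at most $\rho$ of the cubes of any one level. Then
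\[
\Big\|\sum_\alpha g_\alpha\Big\|^2\le C\sum_\alpha\|g_\alpha\|^2,\qquad C=C(d,\rho).
\]
If moreover $\|g_\alpha\|\le1$ and all $g_\alpha$ are supported in $O$, then $\sum_\alpha(f,g_\alpha)^2\le C\|f\|_O^2$ for every $f\in L^2(O)$.
\end{lemma}

\begin{lemma}\label{lem:synth}
For every finite family $u_\omega\in X_\omega$ we have $b(\sum_\omega u_\omega)\lesssim\sum_\omega b(u_\omega)$.
\end{lemma}
\begin{proof}
The patches of level $J$ are handled by finite overlap. On the other levels, the components of $u_\omega$, $\nabla u_\omega$ and $\dv u_\omega$ have mean zero, so Lemma~\ref{lem:orth} applies to each of them. It remains to note that
\begin{equation}\label{eq:divequiv}
3^{-d}\|\dv u\|^2\le h^d\sum_i(\dv_hu)(i)^2\le\|\dv u\|^2\qquad\text{for }u\in U_J .
\end{equation}
Indeed, $\dv u$ is a combination of the $N_i$, whose Gram matrix has spectrum in $[3^{-d}h^d,h^d]$.
\end{proof}

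We next define operators on the real line. Let $N_{j,i}$ be the hat function of level $j$ centered at $ih_j$. Let $M_{j,i}$ be the quadratic B-spline supported on $[(i-1)h_j,(i+2)h_j]$, normalized by $\sum_iM_{j,i}=1$. Set
\[
(\mu^0_jf)(i)\coloneqq h_j^{-1}\int fN_{j,i},\qquad(\mu^1_jf)(i)\coloneqq h_j^{-1}\int_{ih_j}^{(i+1)h_j}f .
\]
With $\Delta$ the undivided second difference in $i$, define
\[
P^0_jf\coloneqq\sum_i\big((I-\tfrac16\Delta)\mu_j^0f\big)(i)\,N_{j,i},\qquad
P^1_jf\coloneqq\sum_i\big((I-\tfrac16\Delta)\mu_j^1f\big)(i)\,M_{j,i}.
\]
The following lemma is proved in Appendix~\ref{app:1d}.

\begin{lemma}\label{lem:1d}
We have $(P_j^1f)'=P_j^0f'$, and $P_j^1$ reproduces quadratic polynomials. For $j\ge1$ there is an operator
\begin{equation}\label{eq:H}
H_jf=\sum_i(f,\eta_{j,i})\,(M_{j,i}-M_{j,i+1})
\end{equation}
such that $(H_jf)'=(P^0_j-P^0_{j-1})f$ and $H_jf'=(P^1_j-P^1_{j-1})f$. The functions $\eta_{j,i}$ are continuous, piecewise linear on level $j$, uniformly bounded, and supported within $\mathcal O(h_j)$ of $ih_j$. They have mean zero, and $\eta_{j,i}-\eta_{j,i-1}$ is orthogonal to affine functions.
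\end{lemma}

We also need two continuous piecewise quadratic functions on level $J$. Let $\beta_i$ be the bubble with mean value one on $[ih,(i+1)h]$, and let $\tau_i$ be three times the quadratic Lagrange function of the vertex $ih$. Since $\int_0^1(1-x)(1-2x)x\,dx=0$ and $\int_0^1(1-x)^2(1-2x)\,dx=\frac16$,
\begin{equation}\label{eq:dual}
\mu_J^1\beta_i=\mu_J^0\tau_i=1_i ,
\end{equation}
where $1_i$ is the array with a single entry $1$ at $i$.

\subsection{A local decomposition on the whole space}

Define $\Pi_j\colon\widehat V_h\to U_j$ by applying to the component $v_k$ the operator $P_j^1$ in $x_k$ and $P_j^0$ in the other variables. For a patch $\omega$ of level $j$, let $\omega^*$ be the set of points at distance less than $rh_j$ from $\omega$, where $r=r(d)\ge1$ is a sufficiently large constant.

\begin{proposition}\label{prop:dec}
Every $v\in\widehat V_h$ can be written as a finite sum $v=\Pi_0v+\sum_\omega v_\omega$, with $v_\omega\in X_\omega$, in such a way that
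\begin{equation}\label{eq:stable}
\sum_{\omega:\ \omega^*\subset O}b(v_\omega)\lesssim b_O(v)\qquad\text{for every open set }O .
\end{equation}
\end{proposition}

\begin{proof}
We write $v-\Pi_0v=\sum_{j=1}^J(\Pi_j-\Pi_{j-1})v+(v-\Pi_Jv)$ and split each term into pieces. Each piece belongs to some $X_\omega$ and is assigned to one such patch. A patch receives a bounded number of pieces, and $v_\omega$ is their sum. It therefore suffices to prove~\eqref{eq:stable} for the pieces. We choose $r$ so that all test functions used for a piece are supported in $\omega^*$.

\medskip\noindent\emph{Step 1: the differences $\Pi_j-\Pi_{j-1}$.}
Fix $j$ and a direction $l$. Let $R_l$ act as $P^0_{j-1}$ in the variables $x_n$ with $n<l$ and as $P^0_j$ in those with $n>l$. For $k\ne l$, let $R_l^k$ be the same operator with $P^1$ in place of $P^0$ in the variable $x_k$. Then $\partial_kR_l^k=R_l\partial_k$. With $H_j^{(l)}$ denoting $H_j$ in the variable $x_l$, set
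\[
\psi_{kl}\coloneqq H_j^{(l)}R_l^kv_k,\qquad\chi_l\coloneqq H_j^{(l)}R_l\dv v .
\]
Passing from level $j-1$ to level $j$ one variable at a time gives $\Pi_j-\Pi_{j-1}=\sum_lT_l$, where by Lemma~\ref{lem:1d}
\[
(T_lv)_k=\partial_l\psi_{kl}\quad(k\neq l),\qquad
(T_lv)_l=H_j^{(l)}R_l\partial_lv_l=\chi_l-\sum_{k\ne l}\partial_k\psi_{kl}.
\]
Hence
\begin{equation}\label{eq:homotopy}
(\Pi_j-\Pi_{j-1})v=\sum_l\Big(\sum_{k\ne l}(\e_k\partial_l-\e_l\partial_k)\psi_{kl}+\e_l\chi_l\Big).
\end{equation}

Expand $\psi_{kl}$ in the tensor product B-splines $\theta$ of level $j$ that are quadratic in $x_k$ and $x_l$ and linear in any other variable. Expand $\chi_l$ using the differences in~\eqref{eq:H} in $x_l$ and hat functions of level $j$ in the other variables. This splits~\eqref{eq:homotopy} into pieces of two kinds:
\[
z=(v_k,g)\,h_j^{1-d/2}(\e_k\partial_l-\e_l\partial_k)\theta,\qquad
y=(\dv v,\bar g)\,h_j^{1-d/2}\big(\bar\theta-\bar\theta(\cdot-h_j\e_l)\big)\e_l ,
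\]
where $\bar\theta\e_l$ is a vector B-spline. Both kinds lie in $U_j$, have mean zero and are supported in a patch of level $j$. Moreover $\dv z=0$.

The test functions $g$ and $\bar g$ are tensor products with norm $\lesssim1$, supported within $\mathcal O(h_j)$ of the piece. The factor of $g$ in $x_l$ is a multiple of $\eta_{j,i}-\eta_{j,i-1}$. So $g$ has mean zero, and $g=-h_j\partial_l\tilde g$ for a function $\tilde g$ that also has mean zero, norm $\lesssim1$ and local support. The factor of $\bar g$ in $x_l$ is a multiple of $\eta_{j,i}$, and its other factors are combinations of hat functions. So $\bar g$ has mean zero and is a combination of the pressure functions $N_i$.

By scaling and integration by parts,
\begin{align*}
\|z\|&\lesssim|(v_k,g)|,&\|\nabla z\|&\lesssim h_j^{-1}|(v_k,g)|=|(\partial_lv_k,\tilde g)|,\\
\|y\|&\lesssim|(v,h_j\nabla\bar g)|,&\|\nabla y\|&\lesssim|(\dv v,\bar g)| .
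\end{align*}
Lemma~\ref{lem:orth} applies to the families $g$, $\tilde g$, $\bar g$ and $h_j\partial_n\bar g$, taken over all levels. This proves~\eqref{eq:stable} for the terms with $\nu$ and $\sigma$.

For the term with $\gamma$, put
\[
q\coloneqq\sum_{\supp N_i\subset O}(\dv_hv)(i)\;\tau_{i_1}\otimes\dots\otimes\tau_{i_d}.
\]
Then $\|q\|^2\lesssim h^d\sum_{\supp N_i\subset O}(\dv_hv)(i)^2$. By~\eqref{eq:dual}, $(q,N_i)=(\dv v,N_i)$ whenever $\supp N_i\subset O$. Thus $(\dv v,\bar g)=(q,\bar g)$ if $\supp\bar g\subset O$. By~\eqref{eq:divequiv} and Lemma~\ref{lem:orth},
\[
\sum_yh^d\sum_i(\dv_hy)(i)^2\le\sum_y\|\dv y\|^2\lesssim\sum_{\bar g}(q,\bar g)^2\lesssim\|q\|^2 ,
\]
where the sums run over the pieces with $\omega^*\subset O$. The pieces $z$ contribute nothing to this term.

\medskip\noindent\emph{Step 2: the remainder $\tilde v\coloneqq v-\Pi_Jv$.}
Let $\Phi v$ be the vector-valued array on $\Z^d$ whose $k$-th component is obtained by applying $\mu_J^1$ in $x_k$, and $\mu^0_J$ in the other variables, to $v_k$. Let $\partial_k^\pm$ be the forward and backward difference quotients with step $h$, and set $Dc\coloneqq\sum_k\partial^-_kc_k$. Integration by parts gives $\dv_h=D\Phi$. By~\eqref{eq:dual}, the map
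\[
Lc\coloneqq\sum_k\sum_ic_k(i)\,\beta_{i_k}(x_k)\prod_{n\ne k}\tau_{i_n}(x_n)\,\e_k\in\widehat V_h
\]
satisfies $\Phi L=I$. We split $\tilde v=(\tilde v-L\Phi\tilde v)+L\Phi\tilde v$. Expanding $\tilde v=\sum_\alpha\tilde v_\alpha\varphi_\alpha$ in the nodal basis, the first summand is the sum of the pieces
\begin{equation}\label{eq:p1}
\tilde v_\alpha\,(\varphi_\alpha-L\Phi\varphi_\alpha),
\end{equation}
which lie in the kernel of $\Phi$.

For the second summand put $c=\Phi v$. Both $\mu_J^0N_{J,i}$ and $\mu_J^1M_{J,i}$ are the array $(\frac16,\frac23,\frac16)$ centered at $i$. Hence $\Phi\Pi_Jv=\prod_n(I-\frac1{36}\Delta_n^2)c$, where $\Delta_n=h^2\partial_n^-\partial_n^+$. It follows that
\[
\Phi\tilde v=\sum_l\Delta_lS_lc,\qquad S_l\coloneqq\tfrac1{36}\Delta_l\prod_{n<l}\big(I-\tfrac1{36}\Delta_n^2\big).
\]
Define the arrays $\hat\psi_{kl}\coloneqq h^2\partial_l^+S_lc_k$ and $\hat\chi_l\coloneqq h^2\partial_l^+S_lDc$. All these difference operators commute, so, as in~\eqref{eq:homotopy},
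\[
\Delta_lS_lc=\sum_{k\ne l}(\e_k\partial_l^--\e_l\partial_k^-)\hat\psi_{kl}+\e_l\hat\chi_l .
\]
Therefore $L\Phi\tilde v$ is the sum of the pieces
\begin{equation}\label{eq:p2}
\hat\psi_{kl}(i)\,L(\e_k\partial_l^--\e_l\partial_k^-)1_i\qquad\text{and}\qquad\hat\chi_l(i)\,L(\e_l1_i).
\end{equation}

Each piece in~\eqref{eq:p1} and~\eqref{eq:p2} is supported in a patch $\omega$ of level $J$. Let
\[
\varepsilon\coloneqq\min\{\|v\|_{\omega^*},\,h\|\nabla v\|_{\omega^*}\}.
\]
The operator $\Pi_J$ is local and reproduces constants, and the entries of $c$ are local averages of $v$. By the Poincar\'e and inverse inequalities, the nodal values of $\tilde v$ and the differences of neighboring entries of $c_k$ near $\omega$ are $\lesssim h^{-d/2}\varepsilon$. The same bound then holds for $|\hat\psi_{kl}(i)|/h$ and $|\hat\chi_l(i)|$. So each piece has norm $\lesssim\varepsilon$, and its gradient has norm $\lesssim\varepsilon/h$.

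Only the last kind of piece has a nonzero discrete divergence. It has two entries of size $|\hat\chi_l(i)|/h$, and this is bounded by a constant times the largest nearby entry of $|Dc|=|\dv_hv|$. Thus $b$ of each piece is $\lesssim b_{\omega^*}(v)$, and~\eqref{eq:stable} follows by finite overlap.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that the pieces near $Z$ are absorbed by the graded space.

\begin{lemma}\label{lem:absorb}
Let $m\ge8$, and let $\varphi$ be a vector B-spline of level $j<J$ with $\dist(\supp\varphi,Z)\le mh_j$. Then $\varphi$ is a combination of spline generators and of nodal functions of $\widehat V_h$ whose nodes are within distance $mh$ of $Z$.
\end{lemma}
\begin{proof}
We use descending induction on $j$. If the distance is at least $h_j$, then $\varphi$ is a generator. Otherwise every point of $\supp\varphi$ is within $4h_j\le mh_{j+1}$ of $Z$. If $j+1=J$, expand $\varphi$ in nodal functions. If not, expand it in vector B-splines of level $j+1$ supported in $\supp\varphi$, and apply the induction hypothesis.
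\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v\in V_h$, decompose it by Proposition~\ref{prop:dec}, and set
\[
w\coloneqq v-\sum_{\omega\text{ free}}v_\omega=\Pi_0v+\sum_{\omega\text{ not free}}v_\omega .
\]
The first expression shows that $w\in V_h$ and that $w=v$ on $\Sigma$.

We use the second expression to show that $w\in X_0$. The support of every B-spline of level $0$ meets $Z$. A patch of level $j$ that is not free lies within $4h_j$ of $Z$. For $j<J$, the function $v_\omega$ is a combination of vector B-splines supported in $\omega$, and for $j=J$ it is a combination of nodal functions with nodes in $\omega$. By Lemma~\ref{lem:absorb}, $w$ is a combination of spline generators and of nodal functions with nodes within $mh$ of $Z$. Since $w$ and the spline generators vanish outside $\Omega$, the nodes outside $\Omega$ have coefficient zero. Hence $w\in X_0$.

Since $a_\Gamma$ is semidefinite and vanishes at $v-w$, we have $a_\Gamma(w)=a_\Gamma(v)$. Lemma~\ref{lem:synth} and~\eqref{eq:stable} with $O=\R^d$ give
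\begin{equation}\label{eq:approx}
a(v-w)=b(v-w)\lesssim\sum_{\omega\text{ free}}b(v_\omega)\lesssim b(v).
\end{equation}
Therefore $a(w)+\sum_{\omega\text{ free}}b(v_\omega)\lesssim b(v)+a_\Gamma(v)=a(v)$. In particular the correction spaces span $V_h$, and~\eqref{eq:identity} gives the lower bound for the spectrum.

Conversely, for any decomposition in~\eqref{eq:identity}, Lemma~\ref{lem:synth} yields
\[
a(v)\le2a(w)+2b\Big(\sum_\omega u_\omega\Big)\lesssim a(w)+\sum_\omega b(u_\omega).
\]
This gives the upper bound.
\end{proof}

\section{Computational cost}\label{sec:cost}

The geometry affects the cost only. Let $S\coloneqq\Sigma\cup\partial\Omega$. We make two assumptions.
\begin{itemize}
\item[(A1)] For $h\le\ell\le R$, the part of $S$ in any cube of side $R$ can be covered by at most $C_S(R/\ell)^{d-1}$ cubes of side $\ell$.
\item[(A2)] The matrix of $a_\Gamma$ couples only nodes at distance at most $\kappa h$.
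\end{itemize}
Assumption (A1) holds uniformly in $h$ if $\Omega$ is the unit cube and $\Sigma$ consists of the cells meeting a fixed finite union of compact Lipschitz surfaces or curves. These may touch or cross. Assumption (A2) holds for~\eqref{eq:block} if $\mathsf W$ is diagonal and the immersed mesh size $h_\Gamma$ is at most a fixed multiple of $h$. No lower bound on $h_\Gamma/h$ is needed. On a quasi-uniform immersed mesh, the choice $\mathsf W=\mathsf M_\lambda^2$ of~\cite{BFHM}, with $\mathsf M_\lambda$ the multiplier mass matrix, is spectrally equivalent to a diagonal matrix.

\begin{theorem}\label{thm:cost}
Assume \textup{(A1)} and \textup{(A2)}, and let the matrix of $a_\Gamma$ be given. Then $\mathsf K$ can be set up and applied in $\mathcal O(h^{-d})$ arithmetic operations and storage. With $n\coloneqq h^{1-d}$, the problem on $X_0$ has $\mathcal O(n)$ unknowns. Its factorization takes $\mathcal O(n^{3/2})$ operations and has $\mathcal O(n\log^2n)$ entries. The constants depend only on $d$, $C_S$ and $\kappa$.
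\end{theorem}

\begin{proof}
In this proof, hidden constants may depend on $C_S$ and $\kappa$. The transfers between $V_h$ and all the $U_j$ follow from the two-scale relations. Together with the patch solves they cost $\sum_j\mathcal O(h_j^{-d})$. The single patch matrix of level $j$ can be computed in $\mathcal O((h_j/h)^d)$ operations. It remains to treat $X_0$.

\medskip\noindent\emph{Step 1: sparsity.}
Give a spline generator of level $j$ the size $h_j$, and a nodal generator the size $h$. Call two generators adjacent if their entry in the Gram matrix of $a$ is nonzero. On the support of a spline generator, the distance to $Z$ lies between $h_j$ and $(m+3)h_j$. The form $b$ couples only supports within distance $2h$, and $a_\Gamma$ couples only nodal generators. So adjacent generators have comparable sizes, and each generator has a bounded number of neighbors. The supports have bounded overlap, so the Gram matrix can be computed in $\mathcal O(h^{-d})$ operations.

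Attach to each generator of size $\ell$ an open cube around it, with side a fixed multiple of $\ell$. Take the multiple so large that every cube meets $S$ and the cubes of adjacent generators intersect. By (A1), a box with longest side $R$ contains the cubes of $\lesssim(R/\ell)^{d-1}$ generators of size $\ell$. In particular there are $\lesssim n$ generators.

\medskip\noindent\emph{Step 2: dissection.}
Start from a cube of side $R_0\lesssim1$ that contains all attached cubes. Given a box $t$ with longest side $R$, cut it by a hyperplane orthogonal to that side, within its middle third. Among the generators whose cubes lie in $t$, assign to $t$ those whose cubes meet the hyperplane, and let $s_t$ be their number. Repeat in the two parts, discarding boxes that contain no cube.

A cube of size $\ell$ is met by a fraction $\lesssim\ell/R$ of the admissible hyperplanes. By averaging, the best one satisfies
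\[
s_t\lesssim\sum_{\ell\text{ dyadic},\ h\le\ell\le R}(R/\ell)^{d-2}\lesssim(R/h)^{(d-1)/2}.
\]
All boxes have aspect ratio at most $3$. Say that $t$ has \emph{class} $k$ if $2^{-k-1}R_0<R\le2^{-k}R_0$. Each cut reduces the volume by at least one third, so a branch of the tree contains a bounded number of boxes of each class. The boxes of class $k$ thus have bounded overlap, and they all meet $S$. By (A1) there are $\lesssim2^{k(d-1)}$ of them. Hence
\begin{equation}\label{eq:sep}
\max_{t\text{ of class }k}s_t\lesssim2^{-k(d-1)/2}n^{1/2},\qquad\sum_{t\text{ of class }k}s_t^2\lesssim n .
\end{equation}
The best cuts are found by sorting, in $\mathcal O(n\log^2n)$ operations altogether.

\medskip\noindent\emph{Step 3: elimination.}
Eliminate the generators of each box after those of its descendants. Generators in disjoint subtrees are not adjacent. For a proper ancestor $t'$ of $t$, let $f_{t,t'}$ count the generators assigned to $t'$ that are adjacent to the subtree of $t$, and let $f_t=\sum_{t'}f_{t,t'}$. Fill occurs only along paths through previously eliminated vertices. So a column of the Cholesky factor that belongs to $t$ has at most $s_t+f_t$ entries.

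Because degrees are bounded, $\sum_{t\text{ of class }k}f_{t,t'}\lesssim s_{t'}$ for each $t'$. A box of class $k$ has $\lesssim k+1$ ancestors. By the Cauchy--Schwarz inequality and~\eqref{eq:sep},
\[
\sum_{t\text{ of class }k}f_t^2\lesssim(k+1)\sum_{t'\text{ of class }\le k}s_{t'}^2\lesssim(k+1)^2n .
\]
Therefore the work and the number of entries satisfy
\[
\sum_ts_t(s_t+f_t)^2\lesssim n^{3/2}\sum_k2^{-k(d-1)/2}(k+1)^2\lesssim n^{3/2},\qquad
\sum_ts_t(s_t+f_t)\lesssim n\log^2n .
\]
Both are $\mathcal O(h^{-d})$ because $d\le3$.

The generators may be linearly dependent. The Gram matrix is then semidefinite, and a zero pivot comes with a zero row, which is skipped. This does not change the Galerkin correction.
\end{proof}

\section{Convergence of the inexact augmented Lagrangian iteration}\label{sec:outer}

We return to~\eqref{eq:system}, with $\gamma,\delta>0$ and $\Agd$ as in~\eqref{eq:block}. We assume only that the system has a solution. Set
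\[
\mathsf G\coloneqq\begin{bmatrix}\mathsf B\\ \mathsf C\end{bmatrix},\qquad
\mathsf T\coloneqq\begin{bmatrix}\gamma\mathsf Q^{-1}&0\\0&\delta\mathsf W^{-1}\end{bmatrix},\qquad
\hat{\mathsf g}\coloneqq\begin{bmatrix}0\\ \mathsf g\end{bmatrix},\qquad
\hat{\mathsf f}\coloneqq\mathsf f+\mathsf G^T\mathsf T\hat{\mathsf g}.
\]
The velocity $\mathsf u$ is unique. The pair $\mathsf y=(\mathsf p;\lambda)$ is unique if we require $\mathsf y\in\operatorname{Ran}(\mathsf{TG})$. The augmented matrix and the inexact preconditioner of~\cite{BFHM} are
\[
\mathcal A=\begin{bmatrix}\Agd&\mathsf G^T\\ \mathsf G&0\end{bmatrix},\qquad
\widehat{\mathcal P}=\begin{bmatrix}\widehat{\mathsf A}&\mathsf G^T\\0&-\mathsf T^{-1}\end{bmatrix}.
\]
We define $\widehat{\mathsf A}^{-1}$ by Richardson steps with $\mathsf K/C_0$, as many as are needed for
\begin{equation}\label{eq:inner}
\|\mathsf I-\widehat{\mathsf A}^{-1}\Agd\|_{\Agd}\le\tfrac1{16}.
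\end{equation}
By Theorem~\ref{thm:main}, their number depends only on $d$.

Let $s$ be the smallest positive eigenvalue of $\mathsf{TGA}^{-1}\mathsf G^T$. Multiplying $\gamma$ and $\delta$ by a common factor multiplies $s$ by that factor. So the condition $s\ge3$ below can be met for every discretization.

\begin{theorem}\label{thm:outer}
Let~\eqref{eq:system} be consistent and let $s\ge3$. Let $\mathsf u_0$ be the Galerkin solution of $\Agd\mathsf u_0=\hat{\mathsf f}$ in $X_0$, and let $\mathsf y_0=0$. The iterates $\mathsf x_k=(\mathsf u_k;\mathsf y_k)$ defined by
\[
\mathsf x_{k+1}=\mathsf x_k+\widehat{\mathcal P}^{-1}\big((\hat{\mathsf f};\hat{\mathsf g})-\mathcal A\mathsf x_k\big)
\]
satisfy
\[
\|\mathsf u-\mathsf u_k\|_{\Agd}+\|\mathsf y-\mathsf y_k\|_{\mathsf T^{-1}}\lesssim2^{-k}\big(\|\mathsf u\|_{\mathsf A}+\|\mathsf f\|_{\mathsf A^{-1}}\big).
\]
The same bound holds for GMRES, started from $\mathsf x_0$ and right preconditioned by $\widehat{\mathcal P}$, in the inner product given by $\operatorname{diag}(\mathsf K,\mathsf T)$.
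\end{theorem}

\begin{proof}
Put $\mathsf F=\mathsf T^{1/2}\mathsf G\Agd^{-1/2}$ and $\mathsf S=\mathsf T^{1/2}\mathsf{GA}^{-1}\mathsf G^T\mathsf T^{1/2}$. By the Woodbury identity, $\mathsf{FF}^T=\mathsf S(\mathsf I+\mathsf S)^{-1}$. Hence $|\mathsf F|\le1$, and $|\mathsf I-\mathsf{FF}^T|\le\frac14$ on $\operatorname{Ran}(\mathsf F)$, where $|\cdot|$ is the Euclidean norm. Define
\[
\xi=\Agd^{1/2}(\mathsf u-\mathsf u_k),\qquad\eta=\mathsf T^{-1/2}(\mathsf y-\mathsf y_k),\qquad\zeta=\xi+\mathsf F^T\eta ,
\]
and let $\mathsf E=\mathsf I-\Agd^{1/2}\widehat{\mathsf A}^{-1}\Agd^{1/2}$. With primes for step $k+1$, the iteration reads
\[
\eta'=\eta+\mathsf F\xi=(\mathsf I-\mathsf{FF}^T)\eta+\mathsf F\zeta,\qquad
\zeta'=\mathsf E(\xi+\mathsf F^T\eta')=\mathsf E(\zeta+\mathsf F^T\mathsf F\xi).
\]
In particular $\eta$ stays in $\operatorname{Ran}(\mathsf F)$. By~\eqref{eq:inner}, $|\eta'|\le\frac14|\eta|+|\zeta|$ and $|\zeta'|\le\frac1{16}(2|\zeta|+|\eta|)$. Therefore
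\[
4|\zeta'|+|\eta'|\le\tfrac12\,(4|\zeta|+|\eta|).
\]

We now bound the initial error. Since $\mathsf G^T\mathsf y=\mathsf f-\mathsf{Au}$,
\[
|\eta_0|\le s^{-1/2}\|\mathsf G^T\mathsf y\|_{\mathsf A^{-1}}\le\|\mathsf f\|_{\mathsf A^{-1}}+\|\mathsf u\|_{\mathsf A}.
\]
The vector $\mathsf u_0$ is the $a$-orthogonal projection of $\mathsf u+\Agd^{-1}\mathsf G^T\mathsf y$ onto $X_0$. By~\eqref{eq:approx} and $\mathsf{Bu}=0$,
\[
|\xi_0|\le\min_{w\in X_0}a(u-w)^{1/2}+|\mathsf F^T\eta_0|\lesssim b(u)^{1/2}+|\eta_0|=\|\mathsf u\|_{\mathsf A}+|\eta_0| .
\]
This proves the first claim.

By Theorem~\ref{thm:main}, the residual norm used by GMRES is equivalent to $|\zeta|+|\mathsf F\zeta-\mathsf{FF}^T\eta|$. This is equivalent to $|\xi|+|\eta|$ for $\eta\in\operatorname{Ran}(\mathsf F)$, which also holds for the GMRES iterates. The $k$-th stationary iterate lies in the affine space over which GMRES minimizes, and the second claim follows.
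\end{proof}

If (A1) and (A2) hold and $\mathsf W$ is diagonal, each step costs $\mathcal O(h^{-d})$ operations plus a bounded number of products with $\mathsf C$, $\mathsf C^T$ and $\mathsf W^{-1}$. The velocity is thus computed to tolerance $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ such steps, however small the inf-sup constant is.

\begin{remark}
Independence of the inf-sup constant matters even for a smooth $\Gamma$. If $\Gamma$ bounds a region $B\Subset\Omega$, then $(\dv v,1_B)=\int_\Gamma v\cdot n$, so the two continuous constraints are linearly dependent. The combined inf-sup condition stated in~\cite{BFHM} therefore needs modification for closed interfaces, and we have not used it. A poor inf-sup constant does force large $\gamma,\delta$. This weakens the norm $\|\cdot\|_{\mathsf T^{-1}}$ on the multipliers, and in floating point arithmetic it requires higher working precision.
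\end{remark}

\section{Other fictitious domain problems}\label{sec:other}

\subsection{Poisson problem}

Let $V_h$ be the scalar $\mathcal Q_1$ space and drop the divergence term from~\eqref{eq:bulk}. This gives the block $\mathsf A+\delta\mathsf C^T\mathsf W^{-1}\mathsf C$ of the Poisson problem in~\cite{BFHM}. Define $\mathsf K$ as before, with hat functions in place of vector B-splines.

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:cost} hold for this block.
\end{proposition}
\begin{proof}
Let $\Pi_j$ act as $P_j^0$ in every variable. Then $\Pi_j-\Pi_{j-1}=\sum_l\partial_lH_j^{(l)}R_l$. This gives pieces $(v,g)h_j^{1-d/2}\partial_l\theta$, with $\theta$ quadratic in $x_l$ and linear in the other variables, which are estimated like the pieces $z$ above. The remainder $v-\Pi_Jv$ is expanded in the nodal basis and estimated like~\eqref{eq:p1}. So Proposition~\ref{prop:dec} holds, and the other proofs are unchanged.
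\end{proof}

\begin{remark}\label{rem:global}
Without a mesh ratio condition, some correction space must extend along the whole interface. Take $d=2$, and let $\Gamma$ be a segment of a line $\{\ell=0\}$ that is not parallel to an axis and avoids the grid vertices. Let the cells cut by $\Gamma$ stay away from $\partial\Omega$, and let the multiplier space be so rich that $\mathsf{Cv}=0$ implies $v|_\Gamma=0$. A bilinear polynomial that vanishes on the line is a multiple of $\ell$. By continuity, a function in $\ker\mathsf C$ is the same multiple of $\ell$ on all cut cells.

Suppose that every correction space vanishes on at least one cut cell. Then the function that equals $\ell$ on the cut cells lies in $\ker\mathsf C$, but it is not a sum of kernel elements of the correction spaces. For this function the minimal splitting energy grows linearly in $\delta$, while its own energy does not depend on $\delta$. So the condition number of the additive method with exact local solves is unbounded as $\delta\to\infty$.
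\end{remark}

\subsection{Discretizations modified near the interface}

The locality in~\eqref{eq:stable} allows the discretization itself to be changed near $\Gamma$. Let $Z$ be any closed union of cells of level $J$ that contains the complement of $(0,1)^d$. Put $D=\R^d\setminus Z$ and $D'=\{x:\dist(x,Z)>h\}$. Let $V_D$ be the span of the $\mathcal Q_2$ nodal vector fields with nodes in $D$, and let
\[
V=V_D\oplus V_Z ,
\]
where $V_Z$ is an arbitrary finite-dimensional space. Write $v^D$ for the component of $v$ in $V_D$. In~\eqref{eq:bulk}, we now allow $\nu,\sigma,\gamma$ to take different constant values on each connected component of $D$.

Call a patch of level $j$ free if $\dist(\omega,Z)\ge(r+2)h_j$, and use the form $b$ on free patches. Let $X_0$ be the sum of $V_Z$ and the span of the generators in $V_D$, defined with $m=r+8$.

\begin{theorem}\label{thm:other}
Let $a$ be a positive definite quadratic form on $V$. Assume that there are $c_1,c_2>0$ such that
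\begin{align*}
a(v)&\ge c_1\,b_{D'}(v^D)&&\text{for all }v\in V,\\
a(u)&\le c_2\,b_{D'}(u)&&\text{for all }u\in V_D\text{ with }\dist(\supp u,Z)\ge3h .
\end{align*}
Then the condition number of the preconditioned matrix is bounded in terms of $d$, $c_1$ and $c_2$ only.

Suppose in addition that $V_Z$ has a basis attached to the cells of a set $S\supset\partial Z$ satisfying \textup{(A1)}, with a bounded number of functions per cell, and that $a$ couples only basis functions within distance $\kappa h$. Then the cost bounds of Theorem~\ref{thm:cost} hold.
\end{theorem}
\begin{proof}
For a free patch, $\omega^*$ lies in $D'$ and in one component of $D$. So Proposition~\ref{prop:dec} and Lemma~\ref{lem:synth} can be applied to each component with its own coefficients. Decompose $v^D$, and set $w=v-\sum_{\omega\text{ free}}(v^D)_\omega$. A patch that is not free lies within $mh_j$ of $Z$, so $w\in X_0$ by Lemma~\ref{lem:absorb}, as before.

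For any $u_\omega\in X_\omega$ on free patches, the second assumption and Lemma~\ref{lem:synth} give $a(\sum u_\omega)\lesssim c_2\sum b(u_\omega)$. By~\eqref{eq:stable} and the first assumption, $\sum b((v^D)_\omega)\lesssim a(v)/c_1$. Both spectral bounds now follow from~\eqref{eq:identity} and the triangle inequality. For the cost, treat the basis of $V_Z$ as generators of size $h$ in the proof of Theorem~\ref{thm:cost}.
\end{proof}

The hypotheses hold for background meshes with a bounded number of extra refinement levels in a layer around $\Gamma$, with diagonal $\mathsf Q$. They also hold for symmetric Nitsche-type discretizations of two-phase problems whose form is uniformly coercive, provided $Z$ separates the phases. In that case the viscosity contrast enters only through the coercivity constant.

\section{Conclusions}\label{sec:concl}

On Cartesian Taylor--Hood grids, the doubly augmented block has a multilevel preconditioner whose condition number depends only on the dimension. Under the covering and locality assumptions (A1) and (A2), its cost is linear in the number of grid cells. With large enough parameters, this gives a solver for the full system whose rate, in exact arithmetic, does not depend on the stability of the discretization.

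The analysis concerns the algebraic augmentation~\eqref{eq:block}, and does not cover a Grad-Div term with unbounded $\gamma$. The method uses a sparse factorization of interface size, and the cost bound does not apply to immersed domains of codimension zero. We have not computed the constants or carried out numerical experiments. Natural next steps are to reduce the width of the graded layers and to replace the factorization by an iteration when the coupling is locally stable.

\appendix
\section{Appendix: Almost orthogonality}\label{app:orth}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Let $g^j$ be the sum of the functions of level $j$, and let $s_j^2$ be the sum of their squared norms. Then $\|g^j\|^2\le\rho s_j^2$. Fix $k\ge j$, and let $K_\alpha$ be the cubes of level $k$. We claim that
\[
\sum_\alpha\inf_{c\in\R}\|g^j-c\|^2_{K_\alpha}\le C2^{j-k}\|g^j\|^2 .
\]
The cubes contained in a single cell of level $j$ contribute at most $C4^{j-k}\|g^j\|^2$, by the Poincar\'e and inverse inequalities. The other cubes lie within $\rho h_k$ of the faces of level $j$. This set fills a fraction at most $C2^{j-k}$ of each cell, and the maximum of $|g^j|^2$ on a cell is bounded by a constant times its mean. The claim follows.

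Since the $g_\alpha$ have mean zero, we obtain $|(g^j,g^k)|\le C2^{(j-k)/2}s_js_k$. Summing over $j$ and $k$ proves the first estimate. The second follows by applying the first to the family $(f,g_\alpha)g_\alpha$.
\end{proof}

\section{Appendix: One-dimensional operators}\label{app:1d}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
We have $M_{j,i}'=(N_{j,i}-N_{j,i+1})/h_j$, and $\mu_j^0f'$ is the backward difference quotient of $\mu_j^1f$. This gives $(P_j^1f)'=P_j^0f'$.

For the reproduction property, scale to $h_j=1$ and put $x_i=i+\frac12$. The map $(I-\frac16\Delta)\mu_j^1$ sends $1$, $x$ and $x^2$ to the arrays $1$, $x_i$ and $x_i^2+\frac1{12}-\frac13=x_i^2-\frac14$. These are the B-spline coefficients of the same polynomials. Note also that $P_j^1$ preserves the integral of compactly supported functions.

Define $H_jf\coloneqq(P_j^1-P^1_{j-1})F$, where $F$ is any antiderivative of $f$. The choice of $F$ is irrelevant, and both stated identities follow. By the two-scale relation,
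\[
(P_j^1-P_{j-1}^1)F=\sum_i(F,\kappa_i)M_{j,i},
\]
where $\kappa_i$ is piecewise constant on level $j$, of size $\mathcal O(h_j^{-1})$, and supported within $\mathcal O(h_j)$ of $ih_j$. Moreover $\kappa_{i+2}=\kappa_i(\cdot-2h_j)$. Each $\kappa_i$ is orthogonal to quadratics, by reproduction, and $\sum_i\kappa_i=0$, by preservation of the integral.

Hence $\tilde\kappa_i\coloneqq\sum_{i'\le i}\kappa_{i'}$ is also supported within $\mathcal O(h_j)$ of $ih_j$, and summation by parts gives
\[
H_jf=\sum_i(F,\tilde\kappa_i)(M_{j,i}-M_{j,i+1}).
\]
For a quadratic $p$, the number $(p,\tilde\kappa_i)$ does not depend on $i$. Comparing $i$ with $i+2$ shows that $\tilde\kappa_i$ is orthogonal to $p(\cdot+2h_j)-p$, and hence to every affine function. So $\eta_{j,i}(x)\coloneqq-\int_{-\infty}^x\tilde\kappa_i$ has local support and mean zero, and~\eqref{eq:H} holds. Finally, $\eta_{j,i}-\eta_{j,i-1}$ is the compactly supported antiderivative of $-\kappa_i$, so it is orthogonal to affine functions.
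\end{proof}

\end{document}
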